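\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionp}{Assumption 2$'$}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Dsc{\mathcal{D}}
\def\Nsc{\mathcal{N}}
\def\mhat{\widehat{m}}
\def\shat{\widehat{s}}
\def\Deltahat{\widehat{\Delta}}
\def\Deltatil{\widetilde{\Delta}}
\def\etahat{\widehat{\eta}}
\def\sigmahat{\widehat{\sigma}}
\def\sigmatil{\widetilde{\sigma}}
\def\xihat{\widehat{\xi}}
\def\convd{\overset{d}{\longrightarrow}}
\def\convp{\overset{p}{\longrightarrow}}
\providecommand{\keywords}[1]{{\small\textit{Keywords:} #1}}

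\begin{document}

\title{A Short Proof of Asymptotic Normality for\\ Machine-Learning-Assisted Comparison of Regression Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan, Li, Ning and Chen (2025) test whether two regression functions coincide by means of a kernel statistic built from machine learning fits. Their main theorem gives a normal limit under the null hypothesis, in any dimension and for any ratio of the sample sizes. We give a simpler proof under the same assumptions. The statistic is quadratic in the residuals, so the effect of estimation is a difference of squares. Factoring this difference replaces the term-by-term analysis of remainders by one product bound. The same short calculation handles the variance estimator, the alternative hypothesis and the coordinatewise statistic for high dimensions. It also shows that one of the two conditions previously imposed for consistency is superfluous, and we prove that the other is necessary.
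\end{abstract}
\keywords{Asymptotic normality; Comparison of regression functions; Kernel methods; Machine learning.}

\section{Introduction}
Whether two populations share a regression function is a basic question in statistics. For $l=1,2$, let $\Dsc^{(l)}$ consist of $2n_{l}$ independent copies $(Y_{i}^{(l)},X_{i}^{(l)})$ of a pair $(Y^{(l)},X^{(l)})\in\R\times\R^{p}$ with law $P^{(l)}$, and let the two data sets be independent. Write $m^{(l)}(x)=\E(Y^{(l)}\mid X^{(l)}=x)$ and $\varepsilon^{(l)}=Y^{(l)}-m^{(l)}(X^{(l)})$. The covariate laws $P_{X}^{(1)}$ and $P_{X}^{(2)}$ may differ but have the same null sets, and the hypotheses are
\begin{equation}\label{eq:null}
H_{0}:m^{(1)}=m^{(2)}\quad P_{X}^{(1)}\text{-almost everywhere}\qquad\text{versus}\qquad H_{a}:H_{0}\text{ fails}.
\end{equation}

Problem (\ref{eq:null}) is met when deciding whether to pool two data sources, or whether a treatment has an average effect at any covariate value \citep{crump2008}. Early nonparametric solutions, such as those of \citet{hall1990}, \citet{lavergne2001} and \citet{neumeyer2003}, use smoothing and are suited to small $p$. \citet{yan2025} allow a generic learner. They fit it on one sample, form residuals on the other, and average kernel-weighted products of these residuals over disjoint pairs. Their main result, Theorem 2, is the asymptotic normality of this statistic under $H_{0}$, and their Theorem 3 justifies studentization. More recently, \citet{sun2026} have proposed a Neyman-orthogonal test of (\ref{eq:null}), and \citet{zhu2026} a related test for conditional distributions. These papers analyze different statistics, and we know of no proof of the theorem other than the original one.

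That proof multiplies out each product of estimated residuals. Three remainder sums result, two of which are controlled through conditional means and variances and the third through an absolute moment. The expansion is then squared to treat the variance estimator, and it acquires two further sums under $H_{a}$. All three arguments are repeated for a second statistic intended for large $p$.

In this paper, we avoid the expansion. We factor the difference between the statistic and its oracle version, as in $a^{2}-b^{2}=(a-b)(a+b)$, and apply the Cauchy--Schwarz inequality. This has the following advantages:
\begin{itemize}
\item There is one remainder, bounded by a product of two norms. Under $H_{0}$ they are $o_{p}(n_{*}^{-1/4})$ and $O_{p}(n_{*}^{-1/4})$, where $n_{*}=\min(n_{1},n_{2})$. No cross terms have to be examined.
\item The variance estimator needs no expansion of its own.
\item The bound holds under either hypothesis. It yields Theorems 2--4 and 6--8 of \citet{yan2025} together, and it sharpens their Theorems 4 and 8.
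\end{itemize}

We use no result of \citet{yan2025}, but we keep their plan of comparing with an oracle statistic and applying the Lyapunov central limit theorem (CLT) to it. Several other ideas are also borrowed. Bounding a second moment conditionally on the training sample is standard \citep{chernozhukov2018,kennedy2020}. Averaging over disjoint pairs is the linear-time construction of \citet{gretton2012}, and the quadratic form $q$ below is of the type studied by \citet{muandet2020} and \citet{lai2021}. The first-order degeneracy of a squared kernel distance at the null was exploited by \citet{luedtke2019}. Comparing standard errors by the triangle inequality is a familiar device; \citet{leman2026} use it, together with the Cauchy--Schwarz inequality, for another kernel statistic. Our contribution is the product bound of Lemma \ref{lem:key} and its application to this problem.

\textit{Notation.} Limits are taken along an arbitrary sequence of sample sizes with $n_{*}\rightarrow\infty$. The dimension, the laws, the kernel and the learners may vary along the sequence, whereas the constants in the assumptions may not. We write $\overset{p}{\rightarrow}$ and $\overset{d}{\rightarrow}$ for convergence in probability and in law, and $\|\cdot\|_{2}$ for the norm of $L^{2}(P)$ when $P$ is clear. A prime marks an independent copy. All functions are measurable, and $0/0=0$.

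\section{Preliminaries}\label{sec:pre}
This section states the product bound, which concerns a single sample and nonrandom functions, and recalls two standard facts.

A kernel is a symmetric real function $k$ whose matrices $(k(x_{i},x_{j}))_{i,j}$ are all positive semidefinite. Let $k$ be a kernel on $\R^{p}$ with $|k|\le K$, where $K>0$. Let $Z_{i}=(Y_{i},X_{i})$, $i=1,\ldots,2n$, be independent copies of $Z=(Y,X)\sim P$. For $f\in L^{2}(P)$, consider the paired products, their average and their root mean square:
\[
W_{i}(f)=f(Z_{i})f(Z_{i+n})k(X_{i},X_{i+n}),\quad
A_{n}(f)=\frac{1}{n}\sum_{i=1}^{n}W_{i}(f),\quad
B_{n}(f)=\left\{\frac{1}{n}\sum_{i=1}^{n}W_{i}(f)^{2}\right\}^{1/2}.
\]
Define
\begin{equation}\label{eq:norm}
q(f)=\E\{f(Z)f(Z')k(X,X')\},\qquad \|f\|_{k,n}^{2}=q(f)+Kn^{-1/2}\|f\|_{2}^{2}.
\end{equation}
The first term of $\|f\|_{k,n}^{2}$ is the mean of $A_{n}(f)$, and the second bounds its standard deviation.

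\begin{lemma}\label{lem:key}
The form $q$ is nonnegative, and $\|\cdot\|_{k,n}$ is a norm satisfying $\|f\|_{k,n}\le(2K)^{1/2}\|f\|_{2}$. For all $f,g\in L^{2}(P)$,
\begin{align}
\E\left[\{A_{n}(f)-A_{n}(g)\}^{2}\right]&\le\|f-g\|_{k,n}^{2}\,\|f+g\|_{k,n}^{2},\label{eq:A}\\
\E\left[\{B_{n}(f)-B_{n}(g)\}^{2}\right]&\le K^{2}\|f-g\|_{2}^{2}\,\|f+g\|_{2}^{2}.\label{eq:B}
\end{align}
\end{lemma}
This lemma and all later results are proved in the appendix.

The first standard fact is the Lyapunov CLT \citep[Theorem 27.3]{billingsley1995}. If each row of a triangular array consists of independent centered variables $V_{j}$ with $\sum_{j}\E(V_{j}^{2})=1$, and if $\sum_{j}\E(V_{j}^{4})\rightarrow0$, then $\sum_{j}V_{j}\convd\Nsc(0,1)$. The second is a conditional form of Markov's inequality \citep[cf.][Lemma 6.1]{chernozhukov2018}. For sequences of random variables $V$, data sets $\Dsc$ and positive numbers $a$,
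\begin{equation}\label{eq:markov}
\E(V^{2}\mid\Dsc)=o_{p}(a^{2})\quad\text{implies}\quad V=o_{p}(a).
\end{equation}
Indeed, for each $t>0$, bounded convergence gives $\Pr(|V|>ta)\le\E[\min\{1,(ta)^{-2}\E(V^{2}\mid\Dsc)\}]\rightarrow0$.

\section{Test statistic and asymptotic properties}\label{sec:test}
It is convenient to regard errors and residuals as functions of an observation:
\[
\varepsilon^{(l)}(y,x)=y-m^{(l)}(x),\qquad\eta^{(l)}(y,x)=y-m^{(3-l)}(x)\qquad(l=1,2).
\]
For functions with superscript $(l)$, the quantities of Section \ref{sec:pre} are computed from $\Dsc^{(l)}$, with $P=P^{(l)}$ and $n=n_{l}$. The procedure of \citet{yan2025} then reads as follows.
\begin{enumerate}[(i)]
\item Fit an estimator $\mhat^{(l)}$ of $m^{(l)}$ on $\Dsc^{(l)}$. Any independent randomness used by the learner is counted as part of $\Dsc^{(l)}$.
\item Form the residual functions $\etahat^{(l)}(y,x)=y-\mhat^{(3-l)}(x)$.
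\item Compute $\Deltahat^{(l)}=A_{n_{l}}(\etahat^{(l)})$ and $\sigmahat_{l}=B_{n_{l}}(\etahat^{(l)})$.
\item Reject $H_{0}$ for large values of $T/\shat$, where
\[
T=\Deltahat^{(1)}+\Deltahat^{(2)},\qquad\shat=\left(\sigmahat_{1}^{2}/n_{1}+\sigmahat_{2}^{2}/n_{2}\right)^{1/2}.
\]
\end{enumerate}
The associated population quantities are $\Delta^{(l)}=q(\eta^{(l)})$, $\Delta=\Delta^{(1)}+\Delta^{(2)}$, and
\[
\sigma_{l}^{2}=\E\left[\{\varepsilon^{(l)}\varepsilon^{(l)\prime}k(X^{(l)},X^{(l)\prime})\}^{2}\right],\qquad s=\left(\sigma_{1}^{2}/n_{1}+\sigma_{2}^{2}/n_{2}\right)^{1/2}.
\]

\begin{assumption}\label{assu1}
The kernel satisfies $|k|\le K$ for a constant $K>0$.
\end{assumption}
\begin{assumption}\label{assu2}
There are constants $C_{1},c_{1}>0$ with $\E(|\varepsilon^{(l)}|^{4})\le C_{1}$ and $\sigma_{l}^{2}\ge c_{1}$ for $l=1,2$.
\end{assumption}
\begin{assumption}\label{assu3}
For $l=1,2$,
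\[
r_{l}^{2}:=\E\left[\{\mhat^{(3-l)}(X^{(l)})-m^{(3-l)}(X^{(l)})\}^{2}\mid\Dsc^{(3-l)}\right]=o_{p}(n_{3-l}^{-1/2}).
\]
\end{assumption}
These are Assumptions 1--3 of \citet{yan2025}, except that the kernel need not be characteristic. That property serves there to ensure $\Delta>0$ under $H_{a}$. No relation among $n_{1}$, $n_{2}$ and $p$ is imposed.

Let $\Deltatil^{(l)}=A_{n_{l}}(\eta^{(l)})$ and $\sigmatil_{l}=B_{n_{l}}(\eta^{(l)})$ be the oracle versions of $\Deltahat^{(l)}$ and $\sigmahat_{l}$. Taking $f=\etahat^{(l)}$ and $g=\eta^{(l)}$ in Lemma \ref{lem:key} removes the learners from the problem.

\begin{lemma}\label{lem:oracle}
Suppose that Assumptions \ref{assu1} and \ref{assu3} hold and that $\|\eta^{(l)}\|_{2}=O(1)$. Then, under either hypothesis,
\[
\Deltahat^{(l)}-\Deltatil^{(l)}=\left(\sqrt{\Delta^{(l)}}+n_{*}^{-1/4}\right)o_{p}(n_{3-l}^{-1/4}),\qquad\sigmahat_{l}-\sigmatil_{l}=o_{p}(1).
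\]
\end{lemma}

Under $H_{0}$ we have $\Delta^{(l)}=0$, so $T$ is within $o_{p}(n_{*}^{-1/2})$ of a sum of independent centered variables. This gives the main theorem.

\begin{theorem}[Theorems 2 and 3 of \citealp{yan2025}]\label{thm:null}
Let $H_{0}$ and Assumptions \ref{assu1}--\ref{assu3} hold. As $n_{1},n_{2}\rightarrow\infty$,
\[
T/s\convd\Nsc(0,1),\qquad\sigmahat_{l}^{2}/\sigma_{l}^{2}\convp1\quad(l=1,2),\qquad T/\shat\convd\Nsc(0,1).
\]
\end{theorem}

\begin{remark}
The norm (\ref{eq:norm}) explains why slow learners suffice. Although $\varepsilon^{(l)}$ is of order one in $L^{2}$, it satisfies $q(\varepsilon^{(l)})=0$, and so it is of order $n_{l}^{-1/4}$ in this norm. Under $H_{0}$, the conditional root mean square of $\Deltahat^{(l)}-\Deltatil^{(l)}$ is therefore at most
\[
\underbrace{\|\etahat^{(l)}-\varepsilon^{(l)}\|_{k,n_{l}}}_{o_{p}(n_{*}^{-1/4})}\ \underbrace{\|\etahat^{(l)}+\varepsilon^{(l)}\|_{k,n_{l}}}_{O_{p}(n_{*}^{-1/4})}=o_{p}(n_{*}^{-1/2}).
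\]
What remains is the special case $\mhat^{(l)}=m^{(l)}$ of the theorem, which is an ordinary CLT.
\end{remark}

We turn to the alternative hypothesis, for which the learners require no further analysis.

\begin{theorem}\label{thm:alt}
Let $H_{a}$ and Assumptions \ref{assu1}--\ref{assu3} hold. Put $d_{l}=\|m^{(1)}-m^{(2)}\|_{L^{2}(P_{X}^{(l)})}$, and suppose that $d_{l}=O(1)$ for $l=1,2$. Then $\Delta^{(l)}\le Kd_{l}^{2}$ and
\begin{equation}\label{eq:alt}
T=\Delta+O_{p}(n_{*}^{-1/2})+\sqrt{\Delta^{(1)}}\,o_{p}(n_{2}^{-1/4})+\sqrt{\Delta^{(2)}}\,o_{p}(n_{1}^{-1/4}).
\end{equation}
Moreover, $T/\shat\convp\infty$ if and only if $n_{*}^{1/2}\Delta\rightarrow\infty$.
\end{theorem}

\begin{remark}
Theorem 4 of \citet{yan2025} has $d_{l}$ in place of $\sqrt{\Delta^{(l)}}$ in (\ref{eq:alt}), and thus follows from Theorem \ref{thm:alt}. To conclude that $T/\shat\convp\infty$, it requires $d_{1}n_{2}^{-1/4}+d_{2}n_{1}^{-1/4}=O(\Delta)$ in addition to $n_{*}^{1/2}\Delta\rightarrow\infty$. When $d_{1}$ and $d_{2}$ are of order one, this asks for $\Delta$ of order at least $n_{*}^{-1/4}$. Theorem \ref{thm:alt} places the threshold at $n_{*}^{-1/2}$, exactly as if the regression functions were known.
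\end{remark}

\section{Coordinatewise test statistic in high dimensions}\label{sec:high}
For large $p$, \citet{yan2025} also consider a statistic that adds up the contributions of the individual coordinates. Given a kernel $k_{0}$ on $\R$, let
\[
G(x,x')=\sum_{j=1}^{p}k_{0}(x(j),x'(j)),
\]
where $x(j)$ is the $j$th coordinate of $x$. Denote by $T_{a}$, $\xihat_{l}$, $\xi_{l}$, $\shat_{a}$, $s_{a}$, $\Delta_{a}^{(l)}$ and $\Delta_{a}$ the quantities $T$, $\sigmahat_{l}$, $\sigma_{l}$, $\shat$, $s$, $\Delta^{(l)}$ and $\Delta$ computed with $G$ in place of $k$. The moment condition takes the following form.

\begin{assumptionp}
There are constants $C_{1},c_{2}>0$ with $\E(|\varepsilon^{(l)}|^{4})\le C_{1}$ and $\xi_{l}^{2}\ge c_{2}p^{2}$ for $l=1,2$.
\end{assumptionp}

Remark 5 of \citet{yan2025} points out the analogy between $T_{a}$ and $T$. Since our kernel need not be characteristic and may depend on $p$, the analogy is an exact reduction. The next result contains their Theorems 6--8.

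\begin{theorem}\label{thm:high}
Suppose that $|k_{0}|\le K$ and that Assumptions 2$\,'$ and \ref{assu3} hold.
\begin{enumerate}[(i)]
\item Under $H_{0}$, both $T_{a}/s_{a}$ and $T_{a}/\shat_{a}$ converge in law to $\Nsc(0,1)$, and $\xihat_{l}^{2}/\xi_{l}^{2}\convp1$ for $l=1,2$.
\item Under $H_{a}$ with $d_{1},d_{2}=O(1)$, we have $\Delta_{a}^{(l)}\le Kpd_{l}^{2}$ and
\[
T_{a}=\Delta_{a}+O_{p}(pn_{*}^{-1/2})+\sum_{l=1}^{2}\sqrt{p\Delta_{a}^{(l)}}\,o_{p}(n_{3-l}^{-1/4}).
\]
Moreover, $T_{a}/\shat_{a}\convp\infty$ if and only if $n_{*}^{1/2}\Delta_{a}/p\rightarrow\infty$.
\end{enumerate}
\end{theorem}

\section{Discussion}
We close with two directions for further work. First, Lemmas \ref{lem:key} and \ref{lem:oracle} involve only second moments, so weakening the fourth-moment condition is a question about the oracle statistic alone. Second, the kernel is nonrandom here, as it is in the theorems of \citet{yan2025}. A bandwidth chosen from the sample being tested makes the paired products dependent, and a version of Lemma \ref{lem:key} that is uniform over bandwidths would be useful.

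\begin{appendices}
\section{Technical details}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Abbreviate $f(Z)$, $f(Z')$ and $k(X,X')$ to $f$, $f'$ and $k$. By independence, $|q(f)|\le K(\E|f|)^{2}\le K\|f\|_{2}^{2}$. For $M$ independent copies of $Z$,
\[
0\le\E\sum_{i,j=1}^{M}f(Z_{i})f(Z_{j})k(X_{i},X_{j})\le M(M-1)q(f)+MK\|f\|_{2}^{2},
\]
and letting $M\rightarrow\infty$ gives $q(f)\ge0$. The symmetric bilinear form $\E(fg'k)$ is thus positive semidefinite, and the assertions about $\|\cdot\|_{k,n}$ follow.

Put $u=f-g$ and $v=f+g$. The differences $R_{i}=W_{i}(f)-W_{i}(g)$ are independent copies of
\[
R=(ff'-gg')k=\tfrac{1}{2}(uv'+vu')k.
\]
The Cauchy--Schwarz inequality for the bilinear form, and the independence of $Z$ and $Z'$, give respectively
\[
(\E R)^{2}=\{\E(uv'k)\}^{2}\le q(u)q(v),\qquad\E(R^{2})\le K^{2}\|u\|_{2}^{2}\|v\|_{2}^{2}.
\]
As $A_{n}(f)-A_{n}(g)$ is the average of the $R_{i}$, its second moment is at most
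\[
(\E R)^{2}+n^{-1}\E(R^{2})\le q(u)q(v)+n^{-1}K^{2}\|u\|_{2}^{2}\|v\|_{2}^{2}\le\|u\|_{k,n}^{2}\|v\|_{k,n}^{2},
\]
which is (\ref{eq:A}). The triangle inequality in $\R^{n}$ gives $\{B_{n}(f)-B_{n}(g)\}^{2}\le n^{-1}\sum_{i}R_{i}^{2}$, and taking expectations yields (\ref{eq:B}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Write $\etahat=\etahat^{(l)}$ and $\eta=\eta^{(l)}$. Conditionally on $\Dsc^{(3-l)}$, the function $\etahat$ is fixed, the law of $\Dsc^{(l)}$ is unchanged, and $\|\etahat-\eta\|_{2}=r_{l}$. Hence Lemma \ref{lem:key} applies conditionally on the event $\{r_{l}<\infty\}$, whose probability tends to one. The two norms in (\ref{eq:A}) satisfy
\begin{align*}
\|\etahat-\eta\|_{k,n_{l}}&\le(2K)^{1/2}r_{l}=o_{p}(n_{3-l}^{-1/4}),\\
\|\etahat+\eta\|_{k,n_{l}}&\le2\|\eta\|_{k,n_{l}}+(2K)^{1/2}r_{l}=O_{p}\left(\sqrt{\Delta^{(l)}}+n_{*}^{-1/4}\right),
\end{align*}
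because $\|\eta\|_{k,n_{l}}^{2}=\Delta^{(l)}+O(n_{l}^{-1/2})$. The right side of (\ref{eq:B}) is at most $K^{2}r_{l}^{2}(2\|\eta\|_{2}+r_{l})^{2}=o_{p}(1)$. Both claims now follow from (\ref{eq:markov}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
The covariate laws have the same null sets, so $H_{0}$ gives $\eta^{(l)}=\varepsilon^{(l)}$ almost surely for both $l$. In particular, $\|\eta^{(l)}\|_{2}\le C_{1}^{1/4}$. The $n_{1}+n_{2}$ variables $W_{i}(\varepsilon^{(l)})$ are independent, and they are centered because $\E(\varepsilon^{(l)}\mid X^{(l)})=0$. Their variances are $\sigma_{l}^{2}$ and their fourth moments are at most $C=K^{4}C_{1}^{2}$. Since $\Delta^{(l)}=0$ and $s^{2}\ge c_{1}/n_{*}$, Lemma \ref{lem:oracle} gives
\[
\frac{T}{s}=\sum_{l=1}^{2}\sum_{i=1}^{n_{l}}\frac{W_{i}(\varepsilon^{(l)})}{n_{l}s}+o_{p}(1).
\]
The variances of the summands add up to one, and their fourth moments add up to at most $2Cn_{*}^{-3}s^{-4}\le2C/(c_{1}^{2}n_{*})\rightarrow0$. By the Lyapunov CLT, $T/s\convd\Nsc(0,1)$.

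Next, $\sigmatil_{l}^{2}$ has mean $\sigma_{l}^{2}\ge c_{1}$ and variance at most $C/n_{l}$, so $\sigmatil_{l}/\sigma_{l}\convp1$. Lemma \ref{lem:oracle} then gives $\sigmahat_{l}/\sigma_{l}\convp1$. Finally, $\shat^{2}/s^{2}$ is a convex combination of the two ratios $\sigmahat_{l}^{2}/\sigma_{l}^{2}$, and Slutsky's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alt}]
We have $\eta^{(l)}=\varepsilon^{(l)}+h$, where $h=m^{(l)}-m^{(3-l)}$ depends on the covariate only. Conditioning on the covariates shows that $\Delta^{(l)}=q(h)\le Kd_{l}^{2}$. Also, $\|\eta^{(l)}\|_{2}\le C_{1}^{1/4}+d_{l}=O(1)$, and so $\E\{W_{1}(\eta^{(l)})^{2}\}\le K^{2}\|\eta^{(l)}\|_{2}^{4}=O(1)$. Therefore $\Deltatil^{(l)}=\Delta^{(l)}+O_{p}(n_{l}^{-1/2})$ and $\sigmatil_{l}=O_{p}(1)$. Lemma \ref{lem:oracle} now yields (\ref{eq:alt}) and $\shat=O_{p}(n_{*}^{-1/2})$.

If $n_{*}^{1/2}\Delta\rightarrow\infty$, then (\ref{eq:alt}) gives $T/\Delta\convp1$. As $T\neq0$ implies $\shat>0$, it follows that $T/\shat\convp\infty$.

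Otherwise, $n_{*}^{1/2}\Delta$ is bounded along a subsequence, and along it $T=O_{p}(n_{*}^{-1/2})$ by (\ref{eq:alt}). It suffices to bound $n_{*}^{1/2}\shat$ from below. Put $U=W_{1}(\eta^{(l)})$ and $V=W_{1}(\varepsilon^{(l)})$. Since $\E(\eta^{(l)}\varepsilon^{(l)}\mid X^{(l)})=\E(|\varepsilon^{(l)}|^{2}\mid X^{(l)})$, we have $\E(UV)=\sigma_{l}^{2}$. For every $a>0$, H\"older's inequality gives
\[
c_{1}\le\E(UV)\le a\,\E|V|+\{\E(U^{2})\}^{1/2}\{\E(V^{4})\}^{1/4}\{\Pr(|U|>a)\}^{1/4}.
\]
The three moments on the right are bounded, so there are constants $a,b>0$ such that $\Pr(|U|>a)\ge b$ for both $l$. Applying Chebyshev's inequality to the proportion of indices $i$ with $|W_{i}(\eta^{(l)})|>a$, we get $\sigmatil_{l}^{2}\ge a^{2}b+o_{p}(1)$. By Lemma \ref{lem:oracle}, $n_{*}^{1/2}\shat\ge\min_{l}\sigmahat_{l}\ge ab^{1/2}+o_{p}(1)$. Thus $T/\shat=O_{p}(1)$ along the subsequence.
\end{proof}

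\begin{proof}[Proof of Theorem \ref{thm:high}]
The function $k=G/p$ is an average of kernels bounded by $K$, so it satisfies Assumption \ref{assu1}. For this kernel,
\[
(T_{a},\xihat_{l},\xi_{l},\shat_{a},s_{a},\Delta_{a}^{(l)})=p\,(T,\sigmahat_{l},\sigma_{l},\shat,s,\Delta^{(l)}),
\]
and Assumption 2$'$ is Assumption \ref{assu2} with $c_{1}=c_{2}$. Parts (i) and (ii) are therefore Theorems \ref{thm:null} and \ref{thm:alt}.
\end{proof}
\end{appendices}

\end{document}
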